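# The Price of an Unknown Feedback Graph in Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best arm identification with a stochastic feedback graph, not knowing the graph costs nothing in the limit of vanishing risk. We determine what it costs at finite risk, on every instance, up to logarithmic factors. For independent edges the answer is an explicit quantity $H_\delta$, obtained from the characteristic time by capping the contribution of each action at the rate at which it can be discovered. Every algorithm needs $H_\delta/90$ rounds on some relabelled supergraph of the instance, even one designed for that instance. Conversely, we introduce PuR-FG (Pull until Ruin for Feedback Graphs), which needs $\widetilde O(H_\delta)$ rounds and never estimates the graph. The same algorithm is optimal in this sense, up to logarithms, under arbitrary dependence between edges. The cost can exceed the asymptotic prediction by a factor of order $K$, the number of vertices. It can also be polynomially larger than the asymptotic cost and the constant-risk cost combined.

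## 1 INTRODUCTION

A feedback graph (Mannor and Shamir, 2011) records which rewards a learner sees when it chooses an action. It covers bandit feedback, full information, and problems where the reward of the chosen action stays hidden (Alon et al., 2015). Most of the literature concerns regret, including the work on hidden graphs (Cohen et al., 2016) and stochastic graphs (Esposito et al., 2022).

Russo, Song and Pacchiano (2025) initiated fixed-confidence Best Arm Identification (BAI) on general stochastic graphs. They found the characteristic time $T^\star$, and an algorithm, TaS-FG, that uses $(1+o(1))T^\star\ln(1/\delta)$ rounds as the risk $\delta$ tends to $0$. For continuous rewards, $T^\star$ is the same whether or not the graph is known. The same holds when arms are sampled through mediators with unknown policies (Poiani et al., 2023; Reddy et al., 2023). This limit hides the main difficulty of an unknown graph: the learner must find an informative action before using it, and the observations that would reveal one may be rare.

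The finite-risk results that we know of do not determine this cost. Chen et al. (2024) give minimax rates for known unions of cliques. For bandit feedback, the gap-entropy conjecture on instance optimality was recently resolved (Aronow et al., 2026; Yao et al., 2026), but there the graph is known. Closest to our problem is active coverage of unknown Markov decision processes (Tarbouriech et al., 2021; Al-Marjani et al., 2023). The latter work obtains the known-model cost, up to a logarithm, plus an additive learning term. Its lower bound is the known-model one.

We characterize the cost instance by instance. Let $G_{v,u}$ be the probability that action $v$ reveals arm $u$, and let $\Delta_u$ be the gap of $u$. Let $p_v(S)$ be the probability that $v$ reveals some arm of the set $S$. With independent edges and no prior knowledge, the complexity is given by

$$
H_\delta^{-1}=\min_{S\ne\emptyset}\ \max_{\omega}\ \min_{u\in S}\ \sum_{v}\min\left\{\frac{\omega_vG_{v,u}\Delta_u^2}{\ln(1/\delta)},\ \frac{p_v(S)}{K}\right\},
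$$

where $\omega$ ranges over distributions on the actions. Without the cap $p_v(S)/K$, this is of the order of $1/(T^\star\ln(1/\delta))$.

Theorem 1 shows that $H_\delta/90$ lies below every sample complexity guarantee that ignores the labels of the actions and does not worsen when feedback is added. Theorem 2 shows that one algorithm attains $H_\delta$ up to logarithms. It also shows that this algorithm matches every such guarantee, up to logarithms, when the edges are arbitrarily dependent. Both theorems allow partial knowledge of the graph, so they cover known graphs and known self-loops as well.

## 2 PROBLEM SETTING

### 2.1 Graphs

Let $V=[K]$ with $K\ge2$. We call a vertex an *action* when it is pulled and an *arm* when it is observed. A *feedback law* $P=(P_v)_{v\in V}$ gives each action a distribution on subsets of $V$. For $E\sim P_v$ we write

$$G_{v,u}=\mathbb P(u\in E),\qquad p_v(S)=\mathbb P(E\cap S\neq\emptyset).$$

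We assume observability: every column of $G$ is nonzero. The law has *independent edges* if each $P_v$ is a product measure, as in Russo et al. (2025).

The learner is given a matrix $B\in[0,1]^{K\times K}$ with $B\le G$ entrywise. Thus $B=0$ is an unknown graph, $B=I$ is the self-aware case, and $B=G$ is a known graph.

**Definition 1 (Supergraph).** A law $P'$ is a supergraph of $P$, written $P'\succeq P$, if $G'\ge B$ and there is a permutation $\pi$ of the actions with the following property. For every $v$, draws $E\sim P_v$ and $E'\sim P'_{\pi(v)}$ can be coupled so that $E\subseteq E'$.

For independent edges the coupling condition reads $G'_{\pi(v),u}\ge G_{v,u}$.

### 2.2 Best Arm Identification with an Unknown Graph

A model is $\nu=(P,\mu)$, where $\mu\in\mathbb R^K$ has a unique maximizer $a^\star$. At time $t$ the learner pulls $V_t$. It sees a fresh set $E_t\sim P_{V_t}$ and an independent $\mathcal N(\mu_u,1)$ reward for each $u\in E_t$. This includes the uninformed setting of Russo et al. (2025), where $E_t$ is almost surely the set of nonzero observations. Our upper bound in terms of $H_\delta$ uses only that the rewards are 1-sub-Gaussian.

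**Algorithm and objective.** An algorithm stops at a time $\tau$ and recommends $\hat a$. It is *$\delta$-PC* on a class of laws if $\mathbb P(\tau<\infty,\hat a\ne a^\star)\le\delta$ for every law in the class and every $\mu$.

**Definition 2 (Benchmark).** We set

$$\mathrm{OPT}_\delta(\nu)=\inf_{\mathtt{Alg}}\ \sup_{P'\succeq P}\mathbb E_{P',\mu}[\tau],$$

where the infimum is over algorithms that are $\delta$-PC on the supergraphs of $P$.

The competing algorithm may be designed for $P$ and $\mu$. It only has to tolerate relabelled actions and extra observations, in the spirit of the monotone adversaries of Blum and Spencer (1995). Any valid bound on $\mathbb E[\tau]$ that does not increase on supergraphs is at least $\mathrm{OPT}_\delta$.

**Notation.** Let $\Delta_u=\mu_{a^\star}-\mu_u$ for $u\neq a^\star$, and $\Delta_{a^\star}=\Delta_{\min}=\min_{u\ne a^\star}\Delta_u$. Complexity bounds are stated for $\delta\le1/10$ and $\max_u\Delta_u\le1$. The *demand* of arm $u$ is

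$$d_u=\ln(1/\delta)/\Delta_u^2\ \ge 1 .$$

We write $M_u$ for the number of observations of $u$ up to time $\tau$. The letter $C$ and the notation $O(\cdot)$, $\asymp$ involve only universal constants.

## 3 SAMPLE COMPLEXITY LOWER BOUNDS

### 3.1 Lower Bound for Independent Edges

For general $B$ define $H_\delta=H_\delta(\nu)$ by

$$
H_\delta^{-1}=\min_{\emptyset\ne S\subseteq V}\ \max_{(\omega,\omega')}\ \min_{u\in S}\ \sum_{v\in V}\left[\min\left\{\frac{\omega_vG_{v,u}}{d_u},\frac{p_v(S)}{K}\right\}+\frac{\omega'_vB_{v,u}}{d_u}\right], \tag{1}
$$

where $\omega,\omega'\in\mathbb R_+^K$ and $\sum_v(\omega_v+\omega'_v)=1$. Like $T^\star$, this quantity does not increase on supergraphs. The following result is proved in Appendix B.1.

**Theorem 1.** *Let $P$ have independent edges. For every algorithm that is $\delta$-PC on the independent-edge supergraphs of $P$, one of these supergraphs $P'$ satisfies*

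$$\mathbb E_{P',\mu}[\tau]\ge H_\delta(\nu)/90 .$$

*In particular, $\mathrm{OPT}_\delta(\nu)\ge H_\delta(\nu)/90$.*

**Discussion and scaling.** Think of $S$ as the arms that still need observations. During $T$ rounds of uniform search, action $v$ reveals one of them with probability at most $Tp_v(S)/K$. Once found, it can do no more for an arm than meet its whole demand. This explains the cap in (1).

To compare with a known graph, let

$$\Phi_\delta=\min\{\|x\|_1:\ x\ge0,\ (G^\top x)_u\ge d_u\text{ for all }u\}.$$

For Gaussian rewards, Russo et al. (2025) show that $T^\star=\min_\omega\max_{u\ne a^\star}2(m_u^{-1}+m_{a^\star}^{-1})/\Delta_u^2$ with $m=G^\top\omega$. Hence $2\Phi_\delta\le T^\star\ln(1/\delta)\le4\Phi_\delta$.

**Proposition 1.** *Suppose that the edges are independent, and let $g=\min_u\max_vG_{v,u}$. Then*

$$\Phi_\delta\le H_\delta\le\max\{\Phi_\delta,\,2K/g\}.$$

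*If $B=G$, then $H_\delta=\Phi_\delta$. If column $u$ of $B$ is zero, then $H_\delta\ge K/\sum_vG_{v,u}$.*

The proof is in Appendix B.2. For an unknown graph of bounded in-degree, $H_\delta$ is therefore of order $T^\star\ln(1/\delta)+K/g$. For a single revealing action, with constant gaps and risk, this is of order $K\Phi_\delta$. In general the cost is not additive.

**Example 1 (A square-root law).** Let $B=0$ and let all gaps equal $\Delta$, so that all demands equal $d$. Let $G_{v,1}=\varepsilon/\sqrt v$ with $\varepsilon\in(0,1]$, and $G_{v,u}=1$ for $u\ne1$. Since $p_v(S)\ge G_{v,u}\ge G_{v,1}$ for $u\in S$, the minimum in (1) is attained at $S=\{1\}$. For $d\le K$, the best $\omega$ gives mass $d/K$ to actions $1,2,\dots$ until none is left. Thus

$$\Phi_\delta=\frac{\ln(1/\delta)}{\varepsilon\Delta^2},\qquad H_\delta\asymp\frac{\sqrt{K\ln(1/\delta)}}{\varepsilon\Delta}.$$

In this range the cost grows like $1/\Delta$, because a larger demand justifies a longer search for a better action. For $\Delta=1$ and $\ln(1/\delta)=\sqrt K$, we get $H_\delta\asymp K^{3/4}/\varepsilon$, whereas $\Phi_\delta+H_{1/10}\asymp K^{1/2}/\varepsilon$.

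### 3.2 Why Relabelling Is Not Enough

In classical BAI one competes with algorithms that know the instance up to a permutation (Chen and Li, 2015). Here that benchmark is unattainable, since a tailored algorithm can recognize a useful action by its other edges.

**Proposition 2.** *Let $B=0$ and $\delta=1/10$, and let all gaps equal $1$. There are $K-1$ independent-edge graphs with two properties. Each has a $\delta$-PC algorithm that takes $O(K\ln^2K)$ expected rounds on every relabelling of its actions. Every algorithm that is $\delta$-PC on all of them takes at least $K(K-1)/24$ expected rounds on one of them.*

The proof is in Appendix B.3.

## 4 PuR-FG ALGORITHM

PuR-FG consists of an elimination scheme, a sampling rule that collects the requested observations, and a stopping rule. The sampling rule is the new part.

### 4.1 Estimation Procedure and Recommender Rule

We use a standard elimination scheme (Even-Dar et al., 2006), denoted $\mathtt{Elim}(\delta')$. Start with $A_1=V$. In stage $r$, call $\mathtt{Cover}(A_r,n_r)$ to collect

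$$n_r=\lceil32\cdot4^r\ln(4Kr^2/\delta')\rceil$$

observations of each arm of $A_r$. Let $\hat\mu_u$ be the average of the first $n_r$ rewards of $u$ seen since the scheme began. Keep in $A_{r+1}$ the arms of $A_r$ with $\hat\mu_u\ge\max_{w\in A_r}\hat\mu_w-2^{-r-1}$. When one arm remains, recommend it.

### 4.2 Sampling Rule

An action chosen at random receives one free pull. It earns $c$ further pulls for each useful observation, and it is pulled until its earnings are spent.

> **Algorithm 1:** $\mathtt{Cover}(A,d)$, for an integer $d\ge1$.
>
> Set $U\gets A$ and $T\gets1$. While $U\ne\emptyset$, make the following *attempt*.
>
> 1. Set $c=T/(d|U|)$. Let $m_u$ count the observations of $u$ during this attempt. The first $2d$ observations of each $u\in U$ are called *paid*.
> 2. Repeat $T$ times:
>    - Let $S=\{u\in U:m_u<d\}$. Pull once an action maximizing $\sum_{u\in S}B_{v,u}$.
>    - Draw $v$ uniformly from $V$ and make a *run*: pull $v$, and keep pulling it while $t\le cY_t$. Here $t$ and $Y_t$ count the pulls and the paid observations of this run.
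> 3. Let $S=\{u\in U:m_u<d\}$. If $|S|\le|U|/2$, set $U\gets S$ and $T\gets1$. Otherwise the attempt *fails*; set $T\gets2T$.

Staying with a successful action goes back to Robbins (1952), and Bayati et al. (2020) use ruin probabilities to analyse greedy many-armed bandits. Rewarding under-sampled elements is common in coverage problems (Tarbouriech et al., 2021). What we prove is a converse: when the runs make slow progress, no algorithm can make fast progress on a suitable supergraph.

### 4.3 Stopping Rule and Sample Complexity Guarantees

To control the expected stopping time we use the parallel simulation of Chen and Li (2015). PuR-FG runs independent copies $\mathtt{Elim}(\delta2^{-k})$, $k\ge1$. Copy $k$ receives the rounds that are odd multiples of $2^{k-1}$. The algorithm stops with the first recommendation.

Let $R=1+\lfloor\log_2(1/\Delta_{\min})\rfloor$ and

$$\mathcal L=R\,\ln K\left(1+\frac{\ln(KR)}{\ln(1/\delta)}\right).$$

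The last factor is at most $2$ when $\delta\le1/(KR)$. The following result is proved in Appendix C.

**Theorem 2.** *PuR-FG uses only $K$, $B$ and $\delta$, and is $\delta$-PC on all feedback laws. Moreover:*

1. *For independent edges, $\mathbb E_\nu[\tau]\le C\,\mathcal L\,H_\delta(\nu)$.*
2. *For every feedback law, $\mathbb E_\nu[\tau]\le C\,\mathcal L\,\ln^2(K)\,\mathrm{OPT}_\delta(\nu)$.*

The factor $\mathcal L$ does not depend on the edge probabilities, and it stays bounded as $\delta\to0$.

## 5 CONCLUSIONS

We characterized the finite-risk sample complexity of BAI with an unknown or partly known feedback graph. For independent edges it is $H_\delta$, up to the factor $\mathcal L$. For arbitrary feedback laws, a single algorithm is within logarithmic factors of every guarantee that is monotone under supergraphs. Our lower bounds are for Gaussian rewards, and we do not know how much of the logarithmic gap is necessary.

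# Supplementary Material

## A Preliminary Lemmas

We draw the rewards of each arm in advance as an i.i.d. sequence, and reveal them in order. In lower bounds we may assume that $\mathbb E[\tau]<\infty$.

**Lemma 1 (Identification requires coverage).** *If an algorithm is $\delta$-PC on a law and stops almost surely, then $\mathbb E\min\{M_u,d\}\ge\min\{d_u,d\}/6$ for every arm $u$ and every $d>0$.*

*Proof.* Obtain $\mu'$ by moving $\mu_u$ by $\Delta_u$, upwards if $u\ne a^\star$ and downwards otherwise. Then $\mu'$ is a limit of mean vectors whose unique best arm is not $a^\star$. For each $n$, the probability of $\{\tau\le n,\hat a=a^\star\}$ is continuous in the means. Hence $\mathbb P_{\mu'}(\tau<\infty,\hat a=a^\star)\le\delta$.

The event $\mathcal E=\{\tau<\infty,\hat a=a^\star,M_u\le d_u/2\}$ depends on the rewards of $u$ only through the first $m=\lfloor d_u/2\rfloor$. Their likelihood ratio has second moment $e^{m\Delta_u^2}\le\delta^{-1/2}$ under $\mu'$. By Cauchy–Schwarz, $\mathbb P_\mu(\mathcal E)\le\delta^{1/4}$. Therefore $\mathbb P_\mu(M_u>d_u/2)\ge1-\delta-\delta^{1/4}\ge1/3$. ∎

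The next lemma concerns the following experiment. A set $W$ of actions is partitioned into cells $W^1,\dots,W^n$, and $J$ is uniform on $[n]$. Each pull in $W$ consumes the next term of an i.i.d. sequence $(X_s)$, independent of $J$. Each term determines a *hidden set* of arms, which is nonempty with probability at most $p$. The hidden set is added to the feedback if and only if the pulled action lies in $W^J$. All other feedback is generated, by a rule not involving $J$, from the current term and from randomness independent of $(J,(X_s))$.

**Lemma 2 (Hidden source).** *Let $N$ be the number of pulls in $W$ up to time $\tau$. Let $\mathcal A$ be the event that a nonempty hidden set is added by then. Then $\mathbb P(\mathcal A)\le4p\,\mathbb E[N]/n$.*

*Proof.* Assume $p>0$ and let $m=\lfloor n/(2p)\rfloor$. Let $\theta$ be the probability that a nonempty set is added within the first $m$ pulls in $W$.

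Consider the execution with the same randomness in which hidden sets are never added, and let $N^0$ be its number of pulls in $W$. It is independent of $J$, and it agrees with the true execution until the first nonempty addition. That addition occurs at the $s$-th pull in $W$ with probability at most $\mathbb P(N^0\ge s)\,p/n$. If there is none within the first $m$ pulls, then $\min\{N^0,m\}\le N$. Thus

$$\theta\le\frac pn\,\mathbb E\min\{N^0,m\}\le\frac pn(\mathbb E[N]+m\theta),$$

which gives $\theta\le2p\,\mathbb E[N]/n$. Finally, $\mathbb P(N\ge m+1)\le2p\,\mathbb E[N]/n$ by Markov's inequality. ∎

When building a supergraph, we call its actions *positions*. Some actions of $P$ will be declared *special* and the others *ordinary*.

**Lemma 3 (Arrangement).** *Give each special action an integer $n_v\ge1$, with $\sum_vn_v\le K$. There are disjoint sets of positions $W_v$ with $|W_v|=n_v$, and a list $O(i)$ of at most two ordinary actions for each position $i$, with the following property. For every choice of $J_v\in W_v$, some permutation $\pi$ satisfies $\pi(v)=J_v$ for special $v$, and $o\in O(\pi(o))$ for ordinary $o$.*

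*Proof.* Choose any disjoint $W_v$, and number the positions of $W_v$ from $1$ to $n_v$. Reserve ordinary actions $o_1,\dots,o_{n_v-1}$ for this group, and put $o_i$ on the lists of positions $i$ and $i+1$. Send $o_i$ to $i$ if $i<J_v$, and to $i+1$ otherwise. There remain $K-\sum_v n_v$ ordinary actions and as many positions. Match them, and put each such action on the list of its position. ∎

The *background* of position $i$ is the union of independent draws from $P_o$, $o\in O(i)$, and of a set with independent edge probabilities $B_{i,\cdot}$. Suppose that every position reveals its background, and that each position $J_v$ also reveals a full draw from $P_v$. Then the resulting law is a supergraph of $P$.

## B Sample Complexity Lower Bounds

### B.1 Proof of Theorem 1

**Dual weights.** Let $h=1/H_\delta$. Take $S$ attaining (1), and write $p_v=p_v(S)$. The expression in (1) is concave and continuous in $(\omega,\omega')$. By the minimax theorem there is a distribution $\lambda$ on $S$ such that, with $y_u=\lambda_u/d_u$ and

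$$\varphi_v(x)=\sum_{u\in S}\lambda_u\min\{xG_{v,u}/d_u,\ p_v/K\},$$

we have

$$\sum_v\varphi_v(\omega_v)+\sum_v\omega'_v\sum_{u\in S}y_uB_{v,u}\le h \tag{2}$$

whenever $(\omega,\omega')$ has total mass at most one. In particular, $\sum_{u\in S}y_uB_{v,u}\le h$ for all $v$.

Let $\gamma_v=\sum_{u\in S}y_uG_{v,u}$. Since $G_{v,u}/d_u\le p_v$ for $u\in S$, we have $\varphi_v(1/K)=\gamma_v/K$. So (2) gives $\sum_v\gamma_v\le Kh$. Call $v$ special if $\gamma_v>2h$. There are at most $K/2$ special actions.

**Group sizes.** For special $v$, the function $\varphi_v$ is concave and bounded, and its slope at $0$ is $\gamma_v>2h$. Hence $\varphi_v(x_v)=2hx_v$ for some $x_v>0$. Let $X$ be the sum of these $x_v$.

If $X>1$, concavity gives $\sum_v\varphi_v(x_v/X)\ge2h$, contradicting (2). So (2) applies to $(x_v)$ and yields $X\le1/2$. The integers $n_v=\lceil Kx_v\rceil$ therefore sum to at most $K$.

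Let $D_v=\{u\in S:x_vG_{v,u}/d_u>p_v/K\}$. Then

$$2hx_v=x_v\sum_{u\in S\setminus D_v}y_uG_{v,u}+\lambda(D_v)\frac{p_v}K,$$

and consequently

$$\sum_{u\in S\setminus D_v}y_uG_{v,u}\le2h,\qquad \lambda(D_v)\frac{p_v}{n_v}\le2h. \tag{3}$$

**The supergraph.** Apply Lemma 3, and draw the $J_v\in W_v$ uniformly and independently. Every position reveals its background. A position $i\in W_v$ also draws $E\sim P_v$ and reveals $E\setminus D_v$. It adds the hidden set $E\cap D_v$ only if $i=J_v$. For each value of $(J_v)$ this is an independent-edge supergraph of $P$.

**Progress of the algorithm.** Let $M^0_u$ count the observations of $u$ produced outside hidden sets. Each pull increases $\sum_{u\in S}y_uM_u^0$ in conditional expectation by at most $h+2\cdot2h+2h=7h$. The three terms come from $B$, from the two ordinary actions, and from (3).

Let $N_v$ and $\mathcal A_v$ be as in Lemma 2 for the group $W_v$, with singleton cells. Then

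$$\sum_{u\in S}\lambda_u\min\{1,M_u/d_u\}\le\sum_{u\in S}y_uM^0_u+\sum_{v\text{ special}}\lambda(D_v)\mathbf 1_{\mathcal A_v}.$$

Take expectations, also over $(J_v)$. Lemma 1, Lemma 2 and (3) give

$$\frac16\le7h\,\mathbb E[\tau]+8h\sum_v\mathbb E[N_v]\le15h\,\mathbb E[\tau].$$

Hence some value of $(J_v)$ has expected stopping time at least $1/(90h)$. ∎

### B.2 Scaling Properties

*Proof of Proposition 1.* Taking $S=V$ in (1), dropping the caps and using $B\le G$ gives $H_\delta\ge\Phi_\delta$. If $B=G$, taking $\omega=0$ gives equality. Taking $S=\{u\}$ gives the last claim.

For the upper bound, fix $S$ and let $x$ attain $\Phi_\delta$. Call $w$ *weak* if $\sum_{u\in S}G_{w,u}<g$. For each $u\in S$ choose $v(u)$ with $G_{v(u),u}\ge g$; this action is not weak.

For each weak $w$, remove the mass $x_w$, and add $x_wG_{w,u}/g$ to $v(u)$ for every $u\in S$. The resulting vector $x'$ has mass at most $\Phi_\delta$ and meets the demands on $S$. Every action in its support satisfies $p_v(S)\ge1-e^{-g}\ge g/2$.

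Let $T=\max\{\Phi_\delta,2K/g\}$, and take a distribution $\omega\ge x'/T$. For $u\in S$,

$$\sum_v\min\left\{\frac{\omega_vG_{v,u}}{d_u},\frac{p_v(S)}K\right\}\ge\frac1T\sum_v\min\left\{\frac{x'_vG_{v,u}}{d_u},1\right\}\ge\frac1T.\qquad∎$$

### B.3 Proof of Proposition 2

In graph $j\in[K-1]$, each action $v<K$ reveals arm $v$ with probability one. Action $j$ also reveals arm $K$ with probability $1/K$. There are no other edges.

An algorithm designed for $j$ learns the relabelling by pulling each action once. It then runs PuR-FG with $B$ equal to the relabelled graph. Since $\Phi_\delta=O(K)$, Proposition 1 and Theorem 2 give the upper bound.

Now draw $j$ uniformly and take any $\delta$-PC algorithm. Arm $K$ is observed with probability at least $1/6$, by Lemma 1 with $d=1$. By Lemma 2, this probability is at most $4\mathbb E[\tau]/(K(K-1))$. ∎

## C Analysis of PuR-FG

### C.1 Sampling Rule

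Fix a nonempty set $S$ and an integer $d\ge1$. For sets of arms $X_1,\dots,X_n$ let

$$f(X_1,\dots,X_n)=\sum_{u\in S}\min\{d,\ \#\{s:u\in X_s\}\}.$$

This function is monotone and subadditive. For $\rho>0$, an integer *scale* $i\ge0$, and i.i.d. draws $X_s\sim P_v$, define

$$q_{v,i}=\mathbb P\big(f(X_1,\dots,X_{2^i})\ge\rho2^i\big),\qquad \Lambda_v=\max_{I}\prod_{i\in I}2q_{v,i}.$$

Here $I$ ranges over finite nonempty sets of scales. Only finitely many $q_{v,i}$ are nonzero.

**Definition 3.** The rate $\rho$ is *attainable* for $(S,d)$ if $\max_v\sum_{u\in S}B_{v,u}\ge\rho$ or $\sum_v\Lambda_v\ge K/8$.

The next lemma adapts the cycle lemma of Dvoretzky and Motzkin (1947) to the saturating function $f$.

**Lemma 4 (Yield of a run).** *Suppose that $c\ge4/\rho$, and that each arm of $S$ has at least $d$ paid observations left. Then a run of $v$ collects at least $\rho\Lambda_v/2$ paid observations in expectation.*

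*Proof.* By assumption, $Y_t\ge f(X_1,\dots,X_t)$. Fix $I=\{i_1<\dots<i_k\}$ and put $i_0=-1$. Cut the draws into consecutive *batches* of lengths $2^{i_1},\dots,2^{i_k}$. Cut batch $j$ into $n_j=2^{i_j-i_{j-1}-1}$ *blocks* of length $b_j=2^{i_{j-1}+1}$. Let $\mathcal G_j$ be the event that, for every $m\le n_j$, the first $m$ blocks of batch $j$ have $f$-value at least $\rho mb_j$.

We claim that $\mathbb P(\mathcal G_j)\ge q_{v,i_j}/n_j$. Suppose that the whole batch has value at least $\rho n_jb_j$. Within this batch, credit each of the first $d$ observations of each arm of $S$ to the block containing it. The credits $e_1,\dots,e_{n_j}$ sum to the value of the batch, and any family of blocks has value at least its total credit.

Rotate the blocks so that they start just after a minimum of the partial sums of $e_m-\rho b_j$. The total is nonnegative, so all partial sums are now nonnegative, and the rotated batch satisfies $\mathcal G_j$. The $n_j$ rotations have the same law, which proves the claim.

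On $\bigcap_j\mathcal G_j$ the run completes all the batches. To see this, consider a pull $t+1\ge2$ in block $m+1$ of batch $j$. The earlier batches have total length below $b_j$, so $t<(m+2)b_j$.

- If $m\ge1$, then $cY_t\ge4mb_j\ge t$.
- If $m=0$, then $j\ge2$, and batch $j-1$ gives $cY_t\ge4\cdot2^{i_{j-1}}=2b_j\ge t$.

The batches are independent, and $\prod_jn_j=2^{i_k+1-k}$. So the expected yield is at least

$$\rho2^{i_k}\prod_j\frac{q_{v,i_j}}{n_j}=\frac\rho2\prod_j2q_{v,i_j}.\qquad∎$$

**Lemma 5 (Covering time).** *Let $\Gamma\ge1$. Suppose that $d|S|/\Gamma$ is attainable for $(S,d)$ for every nonempty $S\subseteq A$. Then $\mathtt{Cover}(A,d)$ observes every arm of $A$ at least $d$ times, in $O(\Gamma\ln K)$ expected rounds.*

*Proof.* A run with $Y$ paid observations lasts at most $1+cY$ rounds. An attempt has at most $2d|U|$ paid observations, so it lasts at most $4T$ rounds.

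Let $T\ge256\Gamma$, and consider a repetition of step 2 that begins with $|S|>|U|/2$. The rate $\rho=d|S|/\Gamma$ satisfies $c\ge4/\rho$. After the first pull of the repetition, each arm of $S$ still has at least $d$ paid observations left. By Definition 3 and Lemma 4, the conditional expected number of paid observations in the repetition is at least $\rho/16\ge d|U|/(32\Gamma)$.

The expected number of such repetitions is therefore at most $64\Gamma$. A failed attempt contains $T$ of them, so the attempt fails with probability at most $1/4$. Summing over the doublings of $T$, each halving of $U$ takes $O(\Gamma)$ expected rounds. There are at most $1+\log_2K$ halvings, and an arm leaves $U$ only after $d$ observations. ∎

It remains to find attainable rates. We use the following inequality.

**Fact** (Boucheron et al., 2013, Theorem 6.12). *Let $Z\ge0$ be a function of finitely many independent variables, and let $Z_s$ be a function of all but the $s$-th. Suppose that $0\le Z-Z_s\le1$ and $\sum_s(Z-Z_s)\le Z$. Then $\mathbb P(Z\le\mathbb EZ-x)\le\exp(-x^2/(2\mathbb EZ))$ for $0<x\le\mathbb EZ$.*

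The sum condition holds for $f$, whether we delete one observation or one draw at a time. Indeed, the decrements due to an arm sum to its count if that count is at most $d$, and to zero otherwise.

### C.2 Independent Edges

**Lemma 6.** *Suppose that the edges are independent, that $a\ge1$, and that $d\le a\,d_u$ for all $u\in S$. Then $\rho=d|S|/(64aH_\delta)$ is attainable for $(S,d)$.*

*Proof.* Write $p_v=p_v(S)$, and set

$$F_v(x)=\sum_{u\in S}\min\{xG_{v,u},d\},\qquad z_v=\max\{x\ge0:F_v(x)\ge32\rho x\}.$$

Since $F_v$ is nondecreasing and $F_v(z_v)=32\rho z_v$, we have $F_v(x)\le32\rho(z_v+x)$ for all $x\geq 0$.

We first show that

$$\Lambda_v\ge p_vz_v/7. \tag{4}$$

Assume $z_v>0$. The ratio $F_v(x)/x$ is nonincreasing. It is constant on $(0,1/p_v]$, because $xG_{v,u}\le1\le d$ there. Hence $z_v\ge1/p_v$. Let $I$ consist of the scales from $\lfloor\log_2(1/p_v)\rfloor$ to $\lfloor\log_2z_v\rfloor$. This set is nonempty, and $2^{|I|}\ge p_vz_v$.

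For $i\in I$ with $\rho2^i\le1$, one observation suffices, so $q_{v,i}\ge1-e^{-p_v2^i}$. The product over these scales is at least $\prod_{j\ge0}(1-e^{-2^{j-1}})>0.21$.

For the other scales, note that $\min\{\xi,d\}\ge d(1-(1-1/d)^\xi)$ for integers $\xi\ge0$. For binomial $\xi$ this gives

$$\mathbb E\min\{\xi,d\}\ge d(1-e^{-\mathbb E\xi/d})\ge\tfrac12\min\{\mathbb E\xi,d\}.$$

So for $i\in I$, the variable $Z=f(X_1,\dots,X_{2^i})$ has mean at least $F_v(2^i)/2\ge16\rho2^i$. The Fact, applied to the edge indicators, gives

$$1-q_{v,i}\le\mathbb P(Z\le\mathbb EZ/2)\le e^{-2\rho2^i}.$$

Over the scales with $\rho2^i>1$, these bounds sum to less than $0.16$. Thus $\prod_{i\in I}q_{v,i}\ge0.21\cdot0.84>1/7$, which proves (4).

Now take $(\omega,\omega')$ optimal for $S$ in (1). Use $1/d_u\le a/d$, multiply by $d/a$, and sum over $u\in S$. This gives

$$64\rho=\frac{d|S|}{aH_\delta}\le\sum_v\omega'_v\sum_{u\in S}B_{v,u}+\sum_{v:p_v>0}\frac{p_v}KF_v\!\left(\frac{K\omega_v}{p_v}\right).$$

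If $\rho$ were not attainable, the right side would be at most $32\rho(1+K^{-1}\sum_vp_vz_v)\le60\rho$, by (4). This is a contradiction. ∎

### C.3 Arbitrary Feedback Laws

Let $L=1+\lceil\log_2K\rceil$ and $\ell=\ln(2L)\ge1$. Note that $L\ell^2=O(\ln^2K)$.

**Lemma 7.** *Let $P$ be arbitrary. Suppose that $a\ge1$ and $d\le a\,d_u$ for all $u\in S$. Then $d|S|/(800\,aL\ell^2\,\mathrm{OPT}_\delta)$ is attainable for $(S,d)$.*

*Proof.* Let $\rho$ be any rate that is not attainable. We build a random supergraph on which every algorithm satisfies

$$\mathbb Ef(E_1,\dots,E_\tau)\le133\,L\ell^2\rho\,\mathbb E[\tau]. \tag{5}$$

For a $\delta$-PC algorithm, the left side is at least $d|S|/(6a)$ by Lemma 1. So (5) implies $\rho\ge d|S|/(798\,aL\ell^2\,\mathrm{OPT}_\delta)$, which proves the lemma.

**Good scales are few.** Call a scale $i$ *good* for $v$ if $q_{v,i}\ge1-1/(2L)$, and *bad* otherwise. Let $k_v$ be the number of good scales. Any $k$ good scales with $1\le k\le L$ give $\Lambda_v\ge2^{k-1}$. Since $\sum_v\Lambda_v<K/8$ and $2^{L-1}\ge K$, we have $k_v<L$.

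Call $v$ special if $k_v\ge1$, and put $n_v=2^{k_v}\le2\Lambda_v$ for such $v$. These integers sum to at most $K$, so Lemma 3 applies.

**Two estimates at a bad scale.** Let $i$ be bad for $v$, and put $b=2^i$. For $X\sim P_v$, let $X'=X$ if $|X\cap S|<\rho b$, and $X'=\emptyset$ otherwise. We claim that

$$\mathbb P(|X\cap S|\ge\rho b)\le\ell/b,\qquad \mathbb Ef(X'_1,\dots,X'_b)\le4\ell\rho b. \tag{6}$$

The event $f(X_1,\dots,X_b)<\rho b$ has probability above $e^{-\ell}$. It forces all $b$ draws to satisfy $|X_s\cap S|<\rho b$, which gives the first bound.

For the second, apply the Fact to $Z=f(X'_1,\dots,X'_b)/(\rho b)$, deleting one draw at a time. We have $\mathbb P(Z<1)>e^{-\ell}$. If $\mathbb EZ>1$, this gives $(\mathbb EZ-1)^2\le2\ell\,\mathbb EZ$. In either case $\mathbb EZ\le2+2\ell\le4\ell$.

**The supergraph.** For each action $v$, list its bad scales as $i_1<i_2<\cdots$, and put $i_0=-1$ and $\kappa_j=i_j-i_{j-1}-1$. Then $\sum_j\kappa_j=k_v$. The *class* of a draw $X\sim P_v$ is the least $j\ge1$ with $|X\cap S|<\rho2^{i_j}$. By (6), class $j$ has probability at most $\ell2^{-i_{j-1}}$; for $j=1$ this bound is trivial.

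For special $v$, identify $W_v$ with $\prod_j\{0,1\}^{\kappa_j}$. Draw the $J_v\in W_v$ uniformly and independently. Every position reveals its background. A position $x\in W_v$ also draws $X\sim P_v$. If $X$ has class $j$, it is revealed exactly when $x$ and $J_v$ agree in their $j$-th component. Position $J_v$ reveals every draw, so this is a supergraph of $P$.

**The contribution of one class.** Fix an action $v$, special or ordinary, and a class $j$. Put $b=2^{i_j}$. Let $N_v$ be the number of draws from $P_v$ consumed up to time $\tau$. Let $\mathcal A$ be the event that a nonempty class-$j$ draw of $v$ is revealed by then.

Apply Lemma 2, with the class-$j$ draws as hidden sets. For special $v$, the $2^{\kappa_j}$ cells are given by the $j$-th component. This is allowed because the components of $J_v$ are independent. For ordinary $v$ we have $\kappa_j=0$, and the single cell consists of the positions that list $v$. In both cases

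$$\mathbb P(\mathcal A)\le\frac{4\ell2^{-i_{j-1}}}{2^{\kappa_j}}\,\mathbb E[N_v]=\frac{8\ell\,\mathbb E[N_v]}b.$$

The first nonempty revealed draw of this class has value below $\rho b$. Cut the later draws of $v$ into blocks of length $b$. At most $\mathbf 1_{\mathcal A}+N_v/b$ blocks are begun by time $\tau$.

The revealed class-$j$ draws in a block have value at most that of the complete truncated block $(X'_s)$. Whether a block is begun is decided before its draws are seen. So (6) bounds the conditional expected value of each begun block by $4\ell\rho b$. By subadditivity, the revealed class-$j$ draws of $v$ have expected value at most

$$\rho b\,\mathbb P(\mathcal A)+4\ell\rho b\left(\mathbb P(\mathcal A)+\frac{\mathbb E[N_v]}b\right)\le44\,\ell^2\rho\,\mathbb E[N_v].$$

**Summation.** The thresholds $\rho2^{i_j}$ at least double with $j$, and a draw that meets $S$ has $1\le|X\cap S|\le K$. So at most $L$ classes of each action contribute. Each pull consumes at most three draws, so $\sum_vN_v\le3\tau$. The edges from $B$ contribute at most $\rho\,\mathbb E[\tau]$, because $\rho$ is not attainable. Subadditivity now gives (5). ∎

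### C.4 Sample Complexity Analysis

*Proof of Theorem 2.*

**Correctness.** Consider copy $k$, with $\delta'=\delta2^{-k}$. Let $\mathcal E_k$ be the event that, for all $u$ and $r$, the average of the first $n_r$ rewards of $u$ in this copy is within $2^{-r-2}$ of $\mu_u$. The sub-Gaussian tail bound gives

$$\mathbb P(\mathcal E_k^c)\le\sum_{u,r}\frac{\delta'}{2Kr^2}\le\delta'.$$

On $\mathcal E_k$ the arm $a^\star$ is never eliminated. A union bound over $k$ shows that PuR-FG is $\delta$-PC.

**Cost of one copy.** On $\mathcal E_k$, any suboptimal arm that survives stage $r$ has gap at most $2^{-r}$. So whenever stage $r$ is executed, every $u\in A_r$, including $a^\star$, has $\Delta_u\le2^{1-r}$. Hence $r\le R$, and $n_r\le a_kd_u$ for all $u\in A_r$, where

$$a_k=Ck\left(1+\frac{\ln(KR)}{\ln(1/\delta)}\right)\ge1 .$$

Let $Q=H_\delta$ in part 1, and $Q=L\ell^2\,\mathrm{OPT}_\delta$ in part 2, which we may assume finite. In both cases $Q\ge1/6$, by Proposition 1 and Lemma 1 respectively. By Lemma 6 or Lemma 7, the hypothesis of Lemma 5 holds for $\mathtt{Cover}(A_r,n_r)$ with $1\le\Gamma=O(a_kQ)$.

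The event $\mathcal E_k$ and the sets $A_r$ are determined by the reward sequences, and $\mathtt{Cover}$ does not use rewards. Conditionally on any reward sequences in $\mathcal E_k$, the copy therefore stops after at most $k\Theta$ of its own rounds in expectation, where $\Theta=C\mathcal LQ$.

**Combining the copies.** By Markov's inequality, copy $k$ stops within $10k\Theta$ of its own rounds with probability at least $1-\delta/2-1/10>3/4$. In that case PuR-FG stops by time $10k2^k\Theta$. These events are independent across copies. Considering the first one that occurs,

$$\mathbb E_\nu[\tau]\le\sum_{k\ge1}4^{-(k-1)}\,10k2^k\,\Theta=O(\mathcal LQ).\qquad∎$$
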